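# A short convergence proof for a power penalty method for a discretized double obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Wang's convergence theorem for a power penalty approximation of a mixed complementarity problem with constraints $-b\le Ax\le 0$. The setting is Wang's: $b>0$, $A$ has full row rank, and the nonlinear mapping is continuous and $\xi$-monotone with $\xi>1$. We first observe that removing the positive parts of the penalized multipliers yields an exact solution of a slightly perturbed complementarity problem. One monotonicity estimate then bounds the primal error by $C\lambda^{-k/(\xi-1)}$, where $\lambda$ and $k$ are the penalty parameters and $C$ is explicit. Convergence of the multipliers follows without a case analysis. A scalar example shows that the exponent is optimal.

**Keywords.** Double obstacle problem, mixed complementarity problem, power penalty method, monotone mapping, error bound.

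## 1 Introduction

Variational problems with two-sided bounds on a derivative occur in mechanics, shape-preserving interpolation and option pricing. After discretization and a translation, they typically take the form

$$\min_{x\in\mathbb R^m}F(x)\quad\text{subject to}\quad -b\le Ax\le 0, \tag{1.1}$$

where $A$ is an $n\times m$ matrix and $b\in\mathbb R^n$ has positive components.

Power penalty methods replace the optimality conditions of such a problem by a single nonlinear equation. They have been studied for linear, nonlinear and mixed complementarity problems [9, 2, 3], and for bounded and double obstacle problems [10, 11]. Wang treated a one-sided constraint on $Ax$ in [7] and problem (1.1) in [8]. The main result of the latter paper, [8, Theorem 3.1], gives a convergence rate for the primal variable and the convergence of both multipliers.

The only earlier proof of this theorem that we know is the one in [8]. It passes to a variational inequality in $\mathbb R^{m+2n}$, establishes an a priori bound on the penalized solution, estimates the positive parts of the multipliers by Hölder's inequality, and finishes with a case analysis of their signs. In this note we dispense with all four steps. The point is that the penalty equation already enforces the complementarity conditions exactly, once the positive parts of the multipliers are removed. Only the stationarity equation is perturbed, and the size of the perturbation can be read off from $b$.

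Several ingredients are borrowed. The truncated multipliers appear in [8] as a test vector. The identity behind our bound on the positive parts is [8, (2.4)], and the recovery of the difference of the multipliers from the stationarity equation is also taken from [8]. Splitting a vector into its projection and a complementary remainder is the idea of Robinson's normal map [5]. Comparing two solutions by monotonicity is the standard stability argument for variational inequalities [1, Section 2.3]. Our contribution is to combine these so that the intermediate estimates become unnecessary.

Throughout, inequalities, minima and powers of vectors are taken componentwise, $[v]_+=\max\{v,0\}$, and $\|\cdot\|$ denotes the Euclidean norm or its operator norm. With $f=\nabla F$, the Karush-Kuhn-Tucker conditions of (1.1) are as follows.

**Problem 1.1** Find $(x,y,z)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n$ such that

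$$f(x)-A^\top y+A^\top z=0, \tag{1.2}$$

$$y\le0,\qquad Ax\le0,\qquad y^\top Ax=0, \tag{1.3}$$

$$z\le0,\qquad Ax+b\ge0,\qquad z^\top(Ax+b)=0. \tag{1.4}$$

Besides $b>0$, our standing assumptions are these.

**A1.** The mapping $f:\mathbb R^m\to\mathbb R^m$ is continuous.

**A2.** For some $\alpha>0$ and $\xi>1$,

$$(x_1-x_2)^\top(f(x_1)-f(x_2))\ge\alpha\|x_1-x_2\|^\xi\quad\text{for all }x_1,x_2\in\mathbb R^m.$$

**A3.** The matrix $A$ has rank $n$.

In [8] it is also assumed that $\xi\le2$, that $f$ is a gradient and that (1.1) is solvable. We do not need these conditions.

We record one consequence of (1.3)–(1.4). If $y_j<0$, then $(Ax)_j=0$, so $(Ax+b)_j>0$ and $z_j=0$. The nonpositive vectors $y$ and $z$ therefore have disjoint supports, which gives

$$y=\min\{y-z,0\},\qquad z=\min\{z-y,0\}. \tag{1.5}$$

## 2 The penalty equation and its solvability

Fix $k>0$. For $\lambda\ge1$, the approximation introduced in [8] is the following.

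**Problem 2.1** Find $(x_\lambda,y_\lambda,z_\lambda)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n$ such that

$$f(x_\lambda)-A^\top y_\lambda+A^\top z_\lambda=0, \tag{2.1}$$

$$-Ax_\lambda=\lambda[y_\lambda]_+^{1/k},\qquad Ax_\lambda+b=\lambda[z_\lambda]_+^{1/k}. \tag{2.2}$$

Given a solution, we write

$$p=[y_\lambda]_+,\qquad q=[z_\lambda]_+,\qquad \hat y=y_\lambda-p,\qquad \hat z=z_\lambda-q,$$

and we put $\varepsilon=\lambda^{-k}\|b^k\|$.

**Lemma 2.1** *The triple $(x_\lambda,\hat y,\hat z)$ satisfies (1.3)–(1.4), and $\|p\|,\|q\|,\|p-q\|\le\varepsilon$.*

PROOF. By (2.2), $-Ax_\lambda=\lambda p^{1/k}\ge0$ and $Ax_\lambda+b=\lambda q^{1/k}\ge0$. The vectors $\hat y$ and $\hat z$ are nonpositive and vanish on the supports of $p$ and $q$, respectively. This gives (1.3)–(1.4). The nonnegative vectors $\lambda p^{1/k}$ and $\lambda q^{1/k}$ add up to $b$. Hence $0\le p,q\le\lambda^{-k}b^k$, and the three bounds follow. $\square$

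This lemma is all that the convergence proof requires from the present section. For completeness, we show that it also settles existence and uniqueness, which are stated separately in [8, Theorems 1.2 and 2.1].

**Theorem 2.1** *Under A1–A3, Problems 1.1 and 2.1 each have exactly one solution.*

PROOF. We use two standard facts about a nonempty polyhedron $K=\{x:Bx\le c\}$ and a continuous mapping $h$ satisfying A2.

- There is exactly one $x\in K$ such that $(v-x)^\top h(x)\ge0$ for all $v\in K$ [1, Theorem 2.3.3].
- A point $x\in K$ has this property if and only if $h(x)+B^\top\mu=0$ and $\mu^\top(Bx-c)=0$ for some $\mu\ge0$ [1, Proposition 1.2.1].

Take $K=\{x:-b\le Ax\le0\}$, which contains $0$, and $h=f$. Then Problem 1.1 is solvable and $x$ is unique. By A3, equation (1.2) determines $y-z$, and (1.5) then determines $y$ and $z$.

Next let $g(x)=A^\top([Ax+b]_+^k-[-Ax]_+^k)$. Each function $t\mapsto[t+b_j]_+^k-[-t]_+^k$ is continuous and nondecreasing, so $f_\lambda=f+\lambda^{-k}g$ satisfies A1 and A2. Thus Problem 1.1 with $f_\lambda$ in place of $f$ has a unique solution. For any solution of Problem 2.1, (2.2) gives

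$$p=\lambda^{-k}(-Ax_\lambda)^k,\qquad q=\lambda^{-k}(Ax_\lambda+b)^k. \tag{2.3}$$

Consequently (2.1) reads $f_\lambda(x_\lambda)-A^\top\hat y+A^\top\hat z=0$. By Lemma 2.1, $(x_\lambda,\hat y,\hat z)$ is the unique solution just found, and (2.3) determines $p$ and $q$. This proves uniqueness.

Conversely, start from that solution $(x_\lambda,\hat y,\hat z)$, define $p,q$ by (2.3), and set $y_\lambda=\hat y+p$ and $z_\lambda=\hat z+q$. Complementarity gives $[y_\lambda]_+=p$ and $[z_\lambda]_+=q$, so (2.1)–(2.2) hold. $\square$

The proof shows that Problem 2.1 is a reparametrization of Problem 1.1 with $f$ regularized to $f+\lambda^{-k}g$. For error bounds for regularizations of this general kind, see [6].

## 3 Convergence

Let $R=(AA^\top)^{-1}A$, which is a left inverse of $A^\top$ by A3.

**Theorem 3.1** *Assume A1–A3, and let $k>0$ and $\lambda\ge1$. The solutions $(x,y,z)$ of Problem 1.1 and $(x_\lambda,y_\lambda,z_\lambda)$ of Problem 2.1 satisfy*

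$$\|x-x_\lambda\|\le\frac{C}{\lambda^{k/(\xi-1)}},\qquad C=\left(\frac{\|A\|\,\|b^k\|}{\alpha}\right)^{1/(\xi-1)}, \tag{3.1}$$

$$\max\{\|y-y_\lambda\|,\|z-z_\lambda\|\}\le\|R\|\,\|f(x_\lambda)-f(x)\|+\frac{2\|b^k\|}{\lambda^k}. \tag{3.2}$$

*In particular, $y_\lambda\to y$ and $z_\lambda\to z$ as $\lambda\to\infty$.*

PROOF. Subtracting (1.2) from (2.1) gives

$$f(x_\lambda)-f(x)=A^\top\big[(\hat y-y)-(\hat z-z)+(p-q)\big]. \tag{3.3}$$

Put $d=x_\lambda-x$. By Lemma 2.1, both $(x,y,z)$ and $(x_\lambda,\hat y,\hat z)$ satisfy (1.3)–(1.4). Hence

$$\begin{aligned}
(\hat y-y)^\top Ad&=-\hat y^\top Ax-y^\top Ax_\lambda\le0,\\
(\hat z-z)^\top Ad&=-\hat z^\top(Ax+b)-z^\top(Ax_\lambda+b)\ge0.
\end{aligned}$$

Taking the inner product of (3.3) with $d$ and using A2, we obtain

$$\alpha\|d\|^\xi\le(p-q)^\top Ad\le\varepsilon\|A\|\,\|d\|,$$

which proves (3.1).

Applying $R$ to (3.3) instead gives

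$$\|(\hat y-\hat z)-(y-z)\|\le\|R\|\,\|f(x_\lambda)-f(x)\|+\varepsilon.$$

Formula (1.5) holds for both pairs $(y,z)$ and $(\hat y,\hat z)$, and $t\mapsto\min\{t,0\}$ is $1$-Lipschitz. So $\|\hat y-y\|$ and $\|\hat z-z\|$ obey the same bound. Adding back $p$ and $q$, each of norm at most $\varepsilon$, gives (3.2). Its right-hand side tends to zero by (3.1) and A1. $\square$

**Remark 3.1** In [8, Theorem 3.1] the primal bound is written as $C\lambda_e^{-k/(\xi-1)}$, with $\lambda_e=\lambda/(\|x\|_{k+1}^k+1)^{1/k}$ and $\|\cdot\|_{k+1}$ the $l_{k+1}$-norm. Since $\lambda_e\le\lambda$, that bound follows from (3.1). The same is true if $x$ is replaced by $x_\lambda$ in the definition of $\lambda_e$, as happens in the proof of [8, Lemma 3.2]. Thus Theorem 3.1 contains the whole of Wang's theorem.

The multiplier rates of [8, Corollary 3.1] follow as well.

**Corollary 3.1** *In addition to A1–A3, suppose that $\|f(x_1)-f(x_2)\|\le\beta\|x_1-x_2\|^\gamma$ on $\mathbb R^m$ for some $\beta>0$ and $\gamma\in(0,1]$. Then there is a constant $C'$ such that, for all $\lambda\ge1$,*

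$$\|y-y_\lambda\|+\|z-z_\lambda\|\le C'\lambda^{-k\gamma/(\xi-1)}.$$

*If $\xi=2$ and $\gamma=1$, all three errors are $O(\lambda^{-k})$.*

PROOF. Together with A2, the hypothesis gives $\alpha r^{\xi-1}\le\beta r^\gamma$ for every $r>0$. Letting $r\to0$ shows that $\gamma\le\xi-1$, so $\lambda^{-k}\le\lambda^{-k\gamma/(\xi-1)}$. Now insert (3.1) into (3.2). $\square$

## 4 A test problem

We test (3.1) on a problem whose error can be determined analytically. Let $m=n=1$, $A=1$, $b>0$ and $f(x)=|x|^{\xi-2}x$ with $\xi\ge2$. Assumption A2 holds with $\alpha=2^{2-\xi}$ by a standard inequality (see [4]), and Problem 1.1 has the solution $(0,0,0)$. By the intermediate value theorem, there is a $t\in(0,b/2)$ with

$$\lambda^kt^{\xi-1}=(b-t)^k-t^k. \tag{4.1}$$

Substitution shows that the solution of Problem 2.1 is

$$x_\lambda=-t,\qquad y_\lambda=(t/\lambda)^k,\qquad z_\lambda=((b-t)/\lambda)^k.$$

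Equation (4.1) forces $t\to0$ as $\lambda\to\infty$, and therefore

$$\lambda^{k/(\xi-1)}|x-x_\lambda|\longrightarrow b^{k/(\xi-1)}.$$

The exponent in (3.1) is thus optimal for every $k>0$ and $\xi\ge2$. For $\xi=2$, the limit equals the constant $C$ in (3.1).

These examples cover every value of $\xi$ that can occur. Indeed, applying A2 on $N$ equal pieces of the segment from $x$ to $x+v$ and summing gives

$$v^\top(f(x+v)-f(x))\ge\alpha N^{2-\xi}\|v\|^\xi.$$

For $v\ne0$ and $\xi<2$, this fails when $N$ is large. This obstruction is familiar from the theory of uniformly convex functions, and it plays no part in the proofs above.

## 5 Conclusion

We have reproved Wang's convergence theorem by viewing the truncated penalty solution as an exact solution of a perturbed complementarity problem. Under A1–A3 and $b>0$, the argument needs only Lemma 2.1, formula (1.5) and the identity (3.3). It gives the primal rate with an explicit constant, and it bounds the errors of both multipliers at once.
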